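# A universal error bound for the jump-diffusion approximation of double-ended queues with catastrophes and repairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a double-ended queue whose birth and death rates $\lambda_n,\mu_n$ are arbitrary positive numbers, subject only to non-explosion. The queue breaks down at constant rate and restarts from zero after an exponential repair time. We associate with it an explicit jump-diffusion process and estimate the Kolmogorov distance between the two. In the steady state, the distance lies between $1/2$ and $9/2$ times the largest probability of a working state. At any time $t>0$, it is at most an absolute constant times the sum of the largest such probability at time $t$ and $\delta=\sup_n|\log(\lambda_n/\mu_n)|$. This transient bound also holds without catastrophes, and it is informative in heavy traffic, when $\delta$ is small. No smoothness, boundedness or stability is required. We finally show that neither term can be reduced in order for this process, and that both bounds fail for the customary diffusion approximation.

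## 1 Introduction

The probability law of a queue subject to catastrophes is seldom available in a usable form, and it is often replaced by that of a diffusion with jumps. Di Crescenzo et al. (2003) did this for the $M/M/1$ queue. Di Crescenzo et al. (2012) treated a double-ended queue with constant rates, catastrophes and repairs, and approximated it by a Wiener process with jumps. They supported the approximation by a limit of Laplace transforms and by a numerical table. Related models appear in Dharmaraja et al. (2015) and Di Crescenzo et al. (2018), and under the name of stochastic resetting in Evans and Majumdar (2011).

Error bounds for diffusion approximations are known when the rates have some structure. Kurtz (1978) considered density-dependent chains over a finite horizon, and Gurvich (2014) considered steady states under smoothness and Lyapunov conditions. Gurvich et al. (2014) and Braverman et al. (2016) obtained steady-state bounds that are uniform over the parameters of Erlang queues, and Braverman et al. (2024) found refinements of higher order.

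For irregular coefficients, convergence without a rate goes back to Stone (1963); see also Li and Ying (2021). Rates are given by Albanese (2007) for continuous coefficients, and by Anagnostakis et al. (2023) for general diffusions, with constants that depend on the diffusion and on the horizon. Over long times the customary approximation can fail (Doering et al. 2005).

Here we ask how well an *arbitrary* double-ended queue with catastrophes and repairs can be approximated. There is one evident obstacle: no continuous distribution function is closer to that of the queue than half of its largest jump. We show that, up to an absolute factor, this is the only obstacle in the steady state. At finite times the only additional cost is the traffic imbalance.

Precisely, let the rates be positive and non-explosive. Let $P_n(t)$ and $\pi_n$ be the transient and steady-state probabilities, and let $\Delta$ be the Kolmogorov distance from the jump-diffusion process of Section 3. We prove that
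$$
\tfrac12\max_n\pi_n\le\Delta(\infty)\le\tfrac92\max_n\pi_n,
$$
$$
\tfrac12\max_nP_n(t)\le\Delta(t)\le C\Big(\max_nP_n(t)+\sup_n\Big|\log\frac{\lambda_n}{\mu_n}\Big|\Big).
$$
The first relation needs a positive catastrophe rate. The second does not, and so it is also a Berry–Esseen theorem for birth-death processes in heavy traffic. Its constant is absolute, and the rates may change by arbitrary factors from one state to the next. We know of no earlier bound with this uniformity.

Several of our tools are classical. We represent both processes as time changes of a Wiener process, as Stone (1963) did. The link between the speed measure and the law at an exponential time is the one exploited by Cox et al. (2011). The structure of first-passage transforms is studied in Yamazato (1990), and saddlepoint inversion was applied to birth processes by Daniels (1982). The new ingredients are the choice of the diffusion and the estimates that are uniform over all rates.

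Section 2 introduces the queue and collects known facts. Section 3 defines the jump-diffusion process and treats the steady state. Section 4 treats the transient distribution. Section 5 applies the bounds to the usual heavy-traffic scaling and discusses their sharpness.

## 2 Discrete model with state-dependent rates

Let $\{N(t);\,t\ge0\}$ be a Markov process on $\{F\}\cup\mathbb Z$ with $N(0)=0$. From $n$ it moves to $n+1$ at rate $\lambda_n>0$, to $n-1$ at rate $\mu_n>0$, and to the failure state $F$ at rate $\nu\ge0$. From $F$ it moves to $0$ at rate $\eta>0$. Let $\widetilde N(t)$ be the process with $\nu=0$. **We assume throughout that $\widetilde N(t)$ does not explode.**

Set $P_n(t)=P\{N(t)=n\}$. The failure probability is
$$
q(t)=\frac{\nu}{\eta+\nu}\big[1-e^{-(\eta+\nu)t}\big].
$$
Conditioning on the last repair, as in Di Crescenzo et al. (2012), gives for $A\subset\mathbb R$
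$$
P\{N(t)\in A\}=e^{-\nu t}P\{\widetilde N(t)\in A\}+\eta\int_0^tq(t-t')\,e^{-\nu t'}P\{\widetilde N(t')\in A\}\,dt'. \tag{2.1}
$$
Hence, if $\nu>0$ and $e_\nu$ is an independent exponential time of rate $\nu$,
$$
\pi_n:=\lim_{t\to\infty}P_n(t)=\frac{\eta}{\eta+\nu}\,P\{\widetilde N(e_\nu)=n\}. \tag{2.2}
$$

### 2.1 Natural scale

Define $r_n$, $m_n$ and $s_n$ by
$$
r_0=1,\qquad m_n=\frac1{\lambda_nr_n}=\frac1{\mu_nr_{n-1}},\qquad s_0=0,\qquad s_{n+1}-s_n=r_n .
$$
The $n$-th *cell* is $I_n=[s_n-r_{n-1}/2,\;s_n+r_n/2]$. Its length is $\ell_n=(r_{n-1}+r_n)/2$.

Given a measure $M$, let $Z(t)$ be the process with generator $\frac{d}{dM}\frac{d}{dx}$, started at $0$ unless stated otherwise. It is a time change of a Wiener process, the clock being the integral of the local times against $M$. The choice $M=\sum_n m_n\delta_{s_n}$ gives $Z(t)=s_{\widetilde N(t)}$. We denote by $T_{xy}$ the value of the clock when the Wiener process started at $x$ first hits $y$. Exit times are defined in the same way.

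### 2.2 Green function and first-passage times

Let $M\ne0$ be finite and compactly supported. The following facts are standard (Itô and McKean 1965; Kotani and Watanabe 1982; Schilling et al. 2012).

For $z\in\mathbb C\setminus(-\infty,0]$, let $\psi^-$ and $\psi^+$ be the solutions of
$$
d\psi'=z\,\psi\,dM \tag{2.3}
$$
that equal $1$ to the left and to the right of the support of $M$, respectively. Using right derivatives, put $Y_z^-=(\psi^-)'/\psi^-$ and $Y_z^+=-(\psi^+)'/\psi^+$. Then $E\,e^{-zT_{xy}}=e^{-\Phi_{xy}(z)}$ for $z>0$, where
$$
\Phi_{xy}(z)=\int_x^yY_z^-\quad(x\le y),\qquad \Phi_{xy}(z)=\int_y^xY_z^+\quad(y\le x).
$$
The resolvent kernel with respect to $M$ is
$$
G_z(x,y)=e^{-\Phi_{xy}(z)}g_z(y),\qquad g_z=\frac1{Y_z^-+Y_z^+}.
$$

For real $u>0$, the operator $uG_u$ is a nonnegative contraction of $L^2(M)$, and $u\int G_u(x,y)M(dy)=1$. The functions $g_u$ and $G_u(x,\cdot)$ are 1-Lipschitz. Moreover,
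$$
\frac1{g_u(x)}=\min\Big\{\int k'^2\,dy+u\int k^2\,dM:\ k(x)=1\Big\}. \tag{2.4}
$$

As functions of $z$, the quantities $Y_z^\pm$, $1/g_z$, $zg_z$ and $\Phi_{xy}$ are complete Bernstein functions. That is, they have the form
$$
k(z)=a_0+a_1z+\int_{(0,\infty)}\frac{z}{z+\xi}\,\Pi(d\xi),\qquad a_0,a_1\ge0,\quad \Pi\ge0. \tag{2.5}
$$
Such a function is nondecreasing and concave on $(0,\infty)$. In the sector $\Sigma=\{|\arg z|\le2\pi/3\}$ it satisfies
$$
\tfrac12k(|z|)\le|k(z)|\le2k(|z|). \tag{2.6}
$$

On an interval of length $\ell$ and mass $m$, iteration of (2.3) from a point $s$ that is not an atom gives
$$
|\psi|\le\big(|\psi(s)|+\ell|\psi'(s)|\big)\exp\big(2\sqrt{|z|m\ell}\big). \tag{2.7}
$$
In particular, $\Phi_{xy}(z)=O(\sqrt{|z|})$ as $z\to\infty$ in $\Sigma$.

Finally, let $f=\mathbf 1_{(b,\infty)}$, where $b$ is not an atom, and let $U_z(x)=\int G_z(x,y)f(y)M(dy)$. Thus $U_z(0)$ is the Laplace transform of $P\{Z(t)>b\}$, and
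$$
f(x)-zU_z(x)=\begin{cases}-e^{-\Phi_{xb}(z)}g_z(b)Y_z^+(b),&x<b,\\ \ \ \,e^{-\Phi_{xb}(z)}g_z(b)Y_z^-(b),&x>b.\end{cases} \tag{2.8}
$$
If hats refer to a second measure $\widehat M$, subtracting the two resolvent equations yields
$$
U_z(0)-\widehat U_z(0)=\int\widehat G_z(0,x)\,[f(x)-zU_z(x)]\,(M-\widehat M)(dx). \tag{2.9}
$$

## 3 Jump-diffusion approximation

Let $\widetilde X(t)$ be the diffusion whose drift and infinitesimal variance on $[n-\frac12,n+\frac12)$ are
$$
A_1(x)=\lambda_n-\mu_n,\qquad A_2(x)=\lambda_n+\mu_n-2(\lambda_n-\mu_n)(x-n), \tag{3.1}
$$
and whose initial state is
$$
x_0=\frac12\,\frac{\sqrt{\lambda_0}-\sqrt{\mu_0}}{\sqrt{\lambda_0}+\sqrt{\mu_0}} .
$$
The drift is the customary one. The variance goes linearly from $2\lambda_n$ to $2\mu_n$ across the interval, so its average is the customary $\lambda_n+\mu_n$.

The process $X(t)$ moves as $\widetilde X(t)$, jumps to $F$ at rate $\nu$, and jumps from $F$ to $x_0$ at rate $\eta$. It satisfies the analogues of (2.1) and (2.2). We measure the error by
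$$
\Delta(t)=\sup_{x\in\mathbb R}\big|P\{N(t)\in(x,\infty)\}-P\{X(t)\in(x,\infty)\}\big|,
$$
and we write $\Delta(\infty)$ for the same distance between the steady states. The next proposition explains the choice (3.1).

**Proposition 3.1.** *A scale function $S$ of $\widetilde X(t)$ maps $[n-\frac12,n+\frac12]$ onto $I_n$ for all $n$, and maps $x_0$ to $0$. The restriction $M_n$ to $I_n$ of the speed measure of $S(\widetilde X(t))$ has mass $m_n$ and barycentre $s_n$. If $|\log(\lambda_n/\mu_n)|\le1$, its density lies between two positive absolute multiples of $m_n/\ell_n$.*

**Proof.** On the $n$-th interval set $a=(\lambda_n-\mu_n)/(\lambda_n+\mu_n)$ and $w=1-2a(x-n)$. Define
$$
S(x)=s_n+\ell_n\,\frac{1-a^2-w^2}{4a},
$$
which is read as $s_n+\ell_n(x-n)$ if $a=0$. The values at the endpoints are the endpoints of $I_n$. The derivative $S'=\ell_nw$ equals $r_{n-1}$ at the left endpoint and $r_n$ at the right one. Hence $S$ is $C^1$, and $\frac12A_2S''+A_1S'=0$. At $x_0$ we have $w^2=1-a^2$, so $S(x_0)=0$.

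The speed density in the variable $x$ is $2/(A_2S')=m_n(1-a^2)w^{-2}$. The integral of $w^{-2}$ over the interval is $(1-a^2)^{-1}$. So the mass is $m_n$, and $S-s_n$ has zero mean.

In natural scale the density is $m_n(1-a^2)/(\ell_nw^3)$. The last claim follows because $|a|\le\tanh\frac12$. $\square$

Non-explosion of $\widetilde N(t)$ at $+\infty$ means that $\sum_{n\ge1}r_n(m_1+\dots+m_n)=\infty$. Feller's integral for $\widetilde X(t)$ is at least half of this series, and the same holds at $-\infty$. Thus $\widetilde X(t)$ does not explode either.

Consequently, the time-$t$ laws associated with the finite measures
$$
M^N=\sum_{|n|\le n_0}m_n\delta_{s_n},\qquad M^X=\sum_{|n|\le n_0}M_n \tag{3.2}
$$
converge in total variation, as $n_0\to\infty$, to those of $s_{\widetilde N(t)}$ and $S(\widetilde X(t))$. It therefore suffices to prove our upper bounds for the measures (3.2).

### 3.1 Steady-state distribution

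**Theorem 3.1.** *For all positive non-explosive rates and all $\nu,\eta>0$,*
$$
\tfrac12\max_n\pi_n\le\Delta(\infty)\le\tfrac92\max_n\pi_n .
$$

**Proof.** The lower bound holds because the steady state of $X(t)$ has no atoms in $\mathbb R$. For the upper bound, by (2.2) we need only compare the laws at time $e_\nu$ for the measures (3.2).

Let $G(x)=G_\nu(0,x)$ be the Green function of $M^N$. Put $p_n=\nu m_nG(s_n)$, which is the probability of $s_n$ at time $e_\nu$. Put also $\bar p_n=\sum_{j>n}p_j$ and $Q=\max_np_n$. For $n\ge0$, the function $G$ has slope $-\bar p_n$ on $(s_n,s_{n+1})$. Since $G\ge0$,
$$
\bar p_nr_n\le G(s_n). \tag{3.3}
$$

Let $b$ be a common endpoint of two cells, and let $h=\nu U_\nu$ be computed for $M^X$. By (2.8), $h$ is nondecreasing with values in $[0,1]$. The function $k=|f-h|$ solves $dk'=\nu k\,dM^X$ on each side of $b$. By (2.9), the two probabilities of $(b,\infty)$ differ by at most $\sum_n|E_n|$, where
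$$
E_n=\nu\int\big[G(x)k(x)-G(s_n)k(s_n)\big]M_n(dx).
$$
Let $o_n$ be the oscillation of $h$ on $I_n$, so that $\sum_no_n\le1$.

Take $n\ge1$, and write $v=x-s_n$ and $v^\pm=\max(\pm v,0)$. On $I_n$ we have $G=G(s_n)-\bar p_nv+p_nv^-$. Since $\int v\,dM_n=0$,
$$
E_n=\nu G(s_n)\int[k-k(s_n)]\,dM_n-\nu\bar p_n\int v\,[k-k(s_n)]\,dM_n+p_n\,\nu\int v^-k\,dM_n .
$$
The first term has modulus at most $p_no_n$. We have $\int v^-dM_n=\int v^+dM_n\le m_nr_n/2$, so by (3.3) the second term has modulus at most $p_no_n/2$.

For the third term, let $y$ be the left endpoint of $I_n$. Then
$$
0\le\nu\int v^-k\,dM_n=k(s_n)-k(y)-\tfrac12r_{n-1}k'(y+).
$$
There are three cases.

- If $y<b$, then $k=h$ on $I_n$, and this quantity is at most $h(s_n)-h(y)$.
- If $y>b$, it is at most $\frac12r_{n-1}h'(y)$. This is at most $h(y)-h(s_{n-1})$, because $h$ is concave on $[s_{n-1},y]$.
- If $y=b$, it is again at most $\frac12r_{n-1}h'(y)$. Now $h'$ increases by at most $\nu m_{n-1}$ on $[s_{n-1},y]$, so the previous bound holds with the extra term $\frac12\nu m_{n-1}r_{n-1}$. Since $p_n\le\bar p_{n-1}$, (3.3) shows that $p_n$ times this term is at most $p_{n-1}/2$.

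Thus
$$
|E_n|\le Q\big[\tfrac32o_n+h(s_n)-h(s_{n-1})+\tfrac12\mathbf 1_{\{y=b\}}\big].
$$
The mirror-image bound holds for $n\le-1$, and the indicator is nonzero for at most one $n$ in all. On $I_0$ we have $0\le G(0)-G\le G(0)/2$, whence $|E_0|\le Q(o_0+\frac12)$. Summing gives $\sum_n|E_n|\le\frac72Q$.

This bounds the error at half-integers. By monotonicity, passing to an arbitrary threshold adds at most $Q$. $\square$

## 4 Transient distribution

To treat a fixed time, we deform $M^N$ continuously into $M^X$ and estimate the derivative of the law along the way.

Assume that $|\log(\lambda_n/\mu_n)|\le\delta$ for all $n$, where $0<\delta\le1$. The letters $c$ and $C$ denote positive absolute constants. We write $\lesssim$, $\gtrsim$ and $\asymp$ for comparisons up to such constants.

For $0\le\theta\le1$, let $M_n^\theta$ be the image of $M_n$ under $x\mapsto s_n+\theta(x-s_n)$. It is either an atom at $s_n$, or has a density comparable to a constant on an interval. We work with
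$$
M=\sum_{|n|\le n_0}M_n^{\theta_n},\qquad 0\le\theta_n\le1,
$$
and we set $m_n=0$ for $|n|>n_0$.

The lengths of adjacent cells have ratio at most $e^\delta$, so $|\ell_{n+1}-\ell_n|\le2\delta\min(\ell_n,\ell_{n+1})$. For non-adjacent cells, summation gives $|\ell_j-\ell_k|\le4\delta\,\mathrm{dist}(I_j,I_k)$. Hence
$$
\mathrm{dist}(I_j,I_k)\le\frac{\ell_k}{8\delta}\quad\Longrightarrow\quad e^{-1}\le\frac{\ell_j}{\ell_k}\le e. \tag{4.1}
$$

Fix a common endpoint $b$ of two cells. For $x\in I_k$ put
$$
D(x)=\min\Big\{|b-x|,\ \frac{\ell_k}{8\delta}\Big\}.
$$

### 4.1 Estimates for real transforms

For $u>0$ and an interval $J$, let $t_1\ge t_2\ge\cdots$ be the eigenvalues of the kernel $uG_u$ on $L^2(J,M)$. Define
$$
\tau_u(J)=\int_Jug_u\,dM=\sum_it_i,\qquad H_u(J)=\iint_{J\times J}(uG_u)^2\,dM\,dM=\sum_it_i^2 .
$$
The quantity $\tau_u$ is nondecreasing in $u$, and $H_u$ is superadditive over disjoint intervals.

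Let $\xi_i(J)$ be the Dirichlet eigenvalues of $-\frac{d}{dM}\frac{d}{dx}$ on $J$, and put $d_i(J)=u/(u+\xi_i(J))$. Killing at a point subtracts from $G_u$ a nonnegative kernel of rank one. Therefore
$$
t_{i+2}\le d_i(J)\le t_i\le1. \tag{4.2}
$$
Finally, put $\beta_n(u)=um_n\ell_n$ and $\chi(y)=\min(y,y^2)$.

**Proposition 4.1.**

*(i) If $\beta_n(u)\le1$, then $g_u(s_n)\gtrsim\ell_n$ and $\tau_u(I_n)\asymp um_ng_u(s_n)\lesssim1$.*

*(ii) If $\beta_n(u)\ge1$, then $\tau_u(I_n)\gtrsim1$.*

*(iii) If $J$ is an interval contained in one cell, then $\chi(\tau_u(J))\lesssim H_u(J)$.*

**Proof.** (i) In (2.4), use the tent function on $I_n$ with peak at $s_n$. This gives $1/g_u(s_n)\lesssim1/\ell_n+um_n\lesssim1/\ell_n$. By the Lipschitz property, $g_u\lesssim g_u(s_n)$ on $I_n$. Also, both $g_u$ and $G_u(s_n,\cdot)$ are at least $g_u(s_n)/2$ on the set $|x-s_n|\le c\ell_n$, whose mass is $\gtrsim m_n$. This gives $\tau_u(I_n)\asymp um_ng_u(s_n)$, and also $um_ng_u(s_n)\lesssim u\int G_u(s_n,y)M(dy)=1$.

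(ii) Apply (i) at $u=1/(m_n\ell_n)$ and use monotonicity in $u$.

(iii) If the cell carries an atom, then $H_u(J)=\tau_u(J)^2$. Otherwise, shrink $J$ to its intersection with the support of $M$, on which the density is comparable to a constant. With $a=u|J|M(J)$, the min-max principle gives $d_i\asymp\min(1,a/i^2)$. Hence
$$
\sum_id_i\asymp\min(a,\sqrt a),\qquad\sum_id_i^2\asymp\min(a^2,\sqrt a).
$$
By (4.2), $\tau_u(J)\le2t_1+\sum_id_i$ and $H_u(J)\ge\max(t_1^2,\sum_id_i^2)$. The claim follows. $\square$

The size of a saddlepoint integral will be governed by
$$
V_{xy}(u)=\Phi_{xy}(u)-u\,\Phi_{xy}'(u)\ge0.
$$
We state the required estimate to the left of $b$. Its mirror image holds to the right. Set
$$
\alpha_j=\ell_jY_u^-(s_j),\qquad\tau_j=\tau_u(I_j),\qquad\omega_j(u)=\tau_j\min(1,\tau_j+\alpha_j).
$$
These quantities are nondecreasing in $u$. For $x\in I_k$ with $x<b$, let
$$
W_u(x)=\tau_u\big(I_k\cap(x,b)\big)+\sum_j\omega_j(u),
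$$
where the sum runs over the cells lying between $I_k$ and $b$.

**Proposition 4.2.** *For $x<b$ and $u>0$,*
$$
\big[g_u(x)+D(x)\big]\,e^{-V_{xb}(u)}\lesssim g_u(x)\,e^{-cW_u(x)} .
$$

**Proof.** We first bound $V_{xy}$ from below for arbitrary $x<y$. Let $\psi$ solve (2.3) at $z=u$, with $\psi(y)=0$ and $\psi'(y)=-1$. Hadamard's factorization gives $\psi(x)=(y-x)\prod_i(1+u/\xi_i)$, where $\xi_i=\xi_i((x,y))$. The Wronskian of $\psi$ and $\psi^-$ is constant, so
$$
e^{\Phi_{xy}(u)}=p(u)\prod_i\Big(1+\frac u{\xi_i}\Big),\qquad p(u)=(y-x)\big[Y_u^-(x)+Y^D_u\big],
$$
where $Y_u^D=-\psi'(x+)/\psi(x)$.

The number $Y^D_u$ is the minimum of $\int_x^yk'^2+u\int_{(x,y)}k^2dM$ subject to $k(x)=1$ and $k(y)=0$. It is therefore concave in $u$, and it is at least $\max\{1/(y-x),Y_u^+(x)\}$. It follows that $p$ is concave with $p(0)=1$, so that $up'\le p-1$. It also follows that
$$
p\ge1+(y-x)Y_u^-(x),\qquad p\ge\frac{y-x}{g_u(x)}. \tag{4.3}
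$$
The function $\varphi(a)=\log(1+a)-a/(1+a)$ is increasing, and $\varphi(a)\ge\frac12[a/(1+a)]^2$. We obtain
$$
V_{xy}(u)\ge\varphi(p-1)+\sum_i\varphi(u/\xi_i)\ge\varphi(p-1)+\tfrac12\sum_id_i((x,y))^2 . \tag{4.4}
$$

Now take $y=x+D(x)$, and use $V_{xb}=V_{xy}+V_{yb}$. By (4.3) and (4.4),
$$
V_{xy}\ge\log\Big(1+\frac{D(x)}{g_u(x)}\Big)-C+\tfrac12\sum_id_i((x,y))^2,\qquad V_{yb}\ge\tfrac12\sum_id_i((y,b))^2 .
$$
Applying the same inequalities to the intervals $(s_j,s_j+r_j/2)$ also gives
$$
V_{yb}\gtrsim\sum_{I_j\subset[y,b]}\min(1,\alpha_j^2).
$$
Killing at $x$, $y$ and $b$ is a perturbation of rank at most three. Hence $H_u((x,b))\le3+\sum_id_i((x,y))^2+\sum_id_i((y,b))^2$. Altogether,
$$
V_{xb}\ge\log\Big(1+\frac{D(x)}{g_u(x)}\Big)-C+c\,\mathcal H,\qquad\mathcal H=H_u((x,b))+\sum_{I_j\subset[y,b]}\min(1,\alpha_j^2).
$$

It remains to show that $W_u(x)\lesssim1+\mathcal H$. By Proposition 4.1(iii), this bound holds for the first term of $W_u(x)$ and for $\sum_j\chi(\tau_j)$.

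If $\beta_j\ge1$, then $\omega_j\le\tau_j\lesssim\chi(\tau_j)$ by Proposition 4.1(ii). If $\beta_j<1$, then $\tau_j\lesssim1$ and $\alpha_j\le\ell_j/g_u(s_j)\lesssim1$ by Proposition 4.1(i). In that case
$$
\omega_j\lesssim\chi(\tau_j)+\tau_j\alpha_j,\qquad\tau_j\alpha_j\lesssim\chi(\tau_j)+\min(1,\alpha_j^2),\qquad\tau_j\alpha_j\lesssim\beta_j .
$$
The second inequality disposes of the cells contained in $[y,b]$.

For the remaining cells it suffices, by the third inequality, to bound $\sum_j\min(1,\beta_j)$. By (4.1) their lengths are comparable to $\ell_k$. Divide them into consecutive groups on each of which $\sum\min(1,\beta_j)$ lies in $[1,2]$, leaving a remainder whose sum is less than $1$.

If $J$ is the union of a group, then $uM(J)\ell_k\gtrsim1$. Take the trapezoidal test function that vanishes at the ends of $J$ and equals $1$ between its first and last nodes $s_j$. It gives $\xi_1(J)\lesssim1/(\ell_kM(J))\lesssim u$, so $H_u(J)\gtrsim1$ by (4.2). The number of groups is therefore $\lesssim\mathcal H$. $\square$

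### 4.2 Inversion of the transforms

Fix $t>0$. The two terms of (2.1) lead to the functionals
$$
\mathcal A_0k=k(t),\qquad\mathcal A_1k=\eta\int_0^tq(t-t')e^{-\nu t'}k(t')\,dt',
$$
the second being needed only if $\nu>0$. Let $\mathcal A$ be either of them. For $\mathcal A_0$, set $\kappa=0$ and $K(z)=1$. For $\mathcal A_1$, set $\kappa=\nu$ and $K(z)=\eta\nu/[z(z+\eta+\nu)]$. Define
$$
\mathcal J[\gamma]=\frac1{2\pi i}\int_{\Gamma_\zeta}e^{zt}K(z)\gamma(z+\kappa)\,dz,\qquad\Gamma_\zeta=\{\zeta+\zeta\rho e^{\pm2\pi i/3}:\rho\ge0\},
$$
with the contour oriented upwards. The value does not depend on $\zeta>0$ if $\gamma$ is analytic off $(-\infty,0]$ and is bounded by $e^{O(\sqrt{|z|})}$ at infinity in $\Sigma$.

The generator is self-adjoint, and its form norm controls the supremum norm. The inversion formula for analytic semigroups therefore gives
$$
\mathcal A\,P\{Z(\cdot)>b\}=\mathcal J[U_\cdot(0)]. \tag{4.5}
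$$

Put
$$
Q=\max_n\mathcal A\,P\{Z(\cdot)\in I_n\},\qquad\Psi_x=\Phi_{0x}+\Phi_{xb}.
$$
Let $\zeta=\zeta(x)>0$ be the unique solution of
$$
\Psi_x'(\zeta+\kappa)+1/\zeta=t, \tag{4.6}
$$
and set $u(x)=\zeta(x)+\kappa$.

If $y$ lies between $x$ and $b$, then $\Psi_x-\Psi_y=\Phi_{0x}+\Phi_{xy}-\Phi_{0y}$. This is the integral of $Y^-+Y^+$ over a possibly empty interval, so it is nondecreasing in $z$. Consequently,
$$
u(y)\le u(x)\quad\text{for }y\text{ between }x\text{ and }b. \tag{4.7}
$$

**Proposition 4.3.** *Let $x\in I_k$ with $|x-b|\ge\ell_k/e$, and let $u=u(x)$. Let $\gamma$ be analytic off $(-\infty,0]$, with $|\gamma(z)|\le\Lambda\exp(C\sqrt{|z|/u})$ for $z\in\Sigma$, $|z|\ge u/2$. Then*
$$
\big|\mathcal J[e^{-\Psi_x}\gamma]\big|\lesssim(\delta+Q)\,u\Lambda\,\frac{g_u(x)+D(x)}{\ell_k}\,e^{-V_{xb}(u)} .
$$

**Proof.** Write $T=T_{0x}$, $\bar t_1=\Phi_{0x}'(u)$, $\bar t_2=\Phi_{xb}'(u)$ and $\sigma^2=-\zeta^2\Phi_{0x}''(u)$. By (4.6), $t=\bar t_1+\bar t_2+1/\zeta$.

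*Step 1: the contour integral.* Let $\Pi$ represent $\Psi_x$ in (2.5), and let $w=\zeta\rho e^{\pm2\pi i/3}$. Then
$$
\Psi_x(u+w)-\Psi_x(u)-w\Psi_x'(u)=-\int\frac{\xi}{(\xi+u)^2}\,\frac{w^2}{\xi+u+w}\,\Pi(d\xi),
$$
and
$$
-\mathrm{Re}\,\frac{w^2}{\xi+u+w}=\frac{|w|^2(\xi+u+|w|)}{2|\xi+u+w|^2}\ge\frac{|w|^2}{2(\xi+u)(1+\rho)} .
$$
Together with (4.6), these give
$$
\big|e^{(\zeta+w)t-\Psi_x(u+w)}\big|\le\exp\Big\{\zeta t-\Psi_x(u)-\frac\rho2-\frac{\sigma^2\rho^2}{4(1+\rho)}\Big\}.
$$
On the contour we also have $|K(\zeta+w)|\lesssim K(\zeta)$ and $u/2\le|u+w|\le u(1+\rho)$. Put $a=\zeta K(\zeta)/u$, which is at most $1$. Integrating in $\rho$ and using $\zeta\le u$, we obtain
$$
\big|\mathcal J[e^{-\Psi_x}\gamma]\big|\lesssim u\Lambda\,a\,\frac{e^{\zeta\bar t_1-\Phi_{0x}(u)}}{1+\sigma}\,e^{-V_{xb}(u)} . \tag{4.8}
$$

*Step 2: arrival at $x$.* Let $A=10^4$, and define
$$
\mathcal E=\Big\{\bar t_1-\frac A\zeta\le T\le\bar t_1+\frac1{2\zeta}\Big\},\qquad\mathcal P=E[e^{-\kappa T};\mathcal E]\le1 .
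$$
Under the tilted law $dP^*=e^{-uT+\Phi_{0x}(u)}dP$, the variable $\zeta T$ is infinitely divisible, with mean $\zeta\bar t_1$ and variance $\sigma^2$. By (2.5), the third moment of its Lévy measure is at most $3\sigma^2$.

Split this variable into $j$ independent, identically distributed parts and let $j\to\infty$. The classical Berry–Esseen theorem, with constant $1$, shows that its distribution function is within $3/\sigma$ of the normal one.

If $\sigma\ge50$, the normal law gives mass at least $12/\sigma$ to $[\zeta\bar t_1-50,\zeta\bar t_1]$, so $P^*(\mathcal E)\ge6/\sigma$. If $\sigma<50$, the inequalities of Cantelli and Chebyshev give $P^*(\mathcal E)\ge(1+4\sigma^2)^{-1}-\sigma^2/A^2\ge c$. In both cases,
$$
\mathcal P=e^{-\Phi_{0x}(u)}E^*[e^{\zeta T};\mathcal E]\gtrsim\frac{e^{\zeta\bar t_1-\Phi_{0x}(u)}}{1+\sigma}.
$$
Put $R=g_u(x)+D(x)$. In view of (4.8), it remains to prove that
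$$
a\,\mathcal P\lesssim(\delta+Q)R/\ell_k. \tag{4.9}
$$

*Step 3: remaining near $x$.* Let $L$ be a large absolute constant. If $R\ge\ell_k/(8L\delta)$, then (4.9) follows from $a\mathcal P\le1$.

Otherwise $D(x)=|b-x|\ge\ell_k/e$. By (4.1), the interval $I=(x-LR,x+LR)$ meets at most $CLR/\ell_k$ cells. So it suffices to show that
$$
\mathcal A\,P\{Z(\cdot)\in I\}\gtrsim a\mathcal P .
$$

Let $T_I$ be the exit time from $I$. We claim that
$$
E_y\,e^{-uT_I}\le\frac2{L-1},\qquad y\in\{x,b\}. \tag{4.10}
$$
Let $y'$ be an endpoint of $I$. The function $k(y)=E_y[e^{-uT_I};\text{ exit at }y']$ is a convex solution of (2.3) that vanishes at the other endpoint. The Green function of $I$ at $(y,y)$ equals $k(y)^2\,|\int_y^{y'}k^{-2}|$, which is at least $k(y)|y'-y|$ by convexity. It is also at most $g_u(y)\le R$. Since $|y'-y|\ge(L-1)R$, the claim follows.

Suppose first that $\mathcal A=\mathcal A_0$, so that $u=\zeta$ and $a=1$. Start from $x$ and consider three events.

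- The Wiener process leaves $I$ before hitting $b$. This has probability at most $1/L$.
- $T_{xb}<\bar t_2-3/u$. By Markov's inequality this has probability at most $e^{-3-V_{xb}(u)}\le e^{-3}$.
- After $b$ is hit, the exit from $I$ takes time at most $(A+4)/u$. By (4.10) this has probability at most $2e^{A+4}/(L-1)$.

For large $L$, with probability at least $\frac12$ none of these occurs, and then $T_I>\bar t_2+(A+1)/u$. On $\mathcal E$ we have $0\le t-T\le\bar t_2+(A+1)/u$. The strong Markov property gives $P\{Z(t)\in I\}\ge\mathcal P/2$.

Suppose now that $\mathcal A=\mathcal A_1$. By (4.10), with conditional probability at least $\frac12$ the process stays in $I$ for $T\le t'\le T+1/(4u)$. On $\mathcal E$, these times satisfy $t-t'\ge1/(4\zeta)$. Hence
$$
\eta\,q(t-t')\ge\frac{\eta\nu}{4\zeta+\eta+\nu},\qquad e^{-\nu t'}\ge e^{-1/4}e^{-\nu T}.
$$
Integration in $t'$ gives $\mathcal A_1P\{Z(\cdot)\in I\}\gtrsim a\mathcal P$. $\square$

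### 4.3 The error bound

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. For all positive non-explosive rates, all $\nu\ge0$, $\eta>0$ and $t>0$,*
$$
\tfrac12\max_nP_n(t)\le\Delta(t)\le C\Big(\max_nP_n(t)+\delta\Big),\qquad\delta=\sup_n\Big|\log\frac{\lambda_n}{\mu_n}\Big| .
$$
*The upper bound remains true if $P_n(t)$ is replaced by $P\{X(t)\in[n-\frac12,n+\frac12]\}$.*

**Proof.** The lower bound holds because $X(t)$ has no atoms in $\mathbb R$. The upper bound is trivial for $\delta>1$. The case $\delta=0$ follows by letting the parameter $\delta$ of this section decrease to $0$. So let $0<\delta\le1$, and fix $\mathcal A\in\{\mathcal A_0,\mathcal A_1\}$.

We pass from $M^N$ to $M^X$ in three stages, one for each residue class modulo $3$. In a given stage, the cells of that class are called *moving*. They share a parameter $\theta_n=\theta$ that goes from $0$ to $1$, while the other cells stay fixed. A threshold $b$ is *admissible* if it separates two fixed cells. Every moving cell $I_k$ is then at distance at least $\ell_k/e$ from $b$.

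Write $\Xi_\theta(b)=\mathcal A\,P\{Z(\cdot)>b\}$, and let $Q_\theta$ be the corresponding value of $Q$. We claim that, for admissible $b$ and $0<\theta<1$,
$$
|\partial_\theta\Xi_\theta(b)|\lesssim\delta+Q_\theta . \tag{4.11}
$$

*Step 1: the derivative.* Apply (2.9) to two values of $\theta$. On a fixed contour, the integrand is Lipschitz on the moving cells, with constant $e^{O(\sqrt{|z|})}$ uniformly in both values. By (4.5), $\Xi_\theta(b)$ is therefore Lipschitz on $[0,1]$, and we may differentiate under $\mathcal J$. For $\theta>0$ this gives
$$
\partial_\theta\Xi_\theta(b)=\sum_{n\text{ moving}}\mathcal J\Big[\int_{I_n}v(x)R_z'(x)\,M(dx)\Big],\qquad R_z(x)=G_z(0,x)[f(x)-zU_z(x)].
$$
Here the prime is the derivative in $x$, and $v(x)=(x-s_n)/\theta$ on $I_n$. Thus $|v|\le\ell_n$ on the support of $M$ in $I_n$. By Proposition 3.1,
$$
\int_{I_n}v\,dM=0. \tag{4.12}
$$
The logarithmic derivative of each factor of $R_z$ is $Y_z^-$ or $-Y_z^+$. So (2.6) and (2.8) give, for $z\in\Sigma$,
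$$
|R_z(x)|\lesssim|e^{-\Psi_x(z)}g_z(x)|,\qquad|R_z'(x)|\lesssim|e^{-\Psi_x(z)}|. \tag{4.13}
$$

By symmetry it suffices to treat the cells to the left of $b$. Call a moving cell *light* if $n\ne0$ and $\beta_n(u(s_n))\le1$.

*Step 2: moving cells that are not light.* Interchange $\mathcal J$ with the integral in $x$. For each $x$, apply Proposition 4.3 with $\Lambda=C\ell_n$, as (4.13) allows, and then Proposition 4.2. The contribution of the cell is at most
$$
C(\delta+Q_\theta)\int_{I_n}e^{-cW_{u(x)}(x)}\,u(x)g_{u(x)}(x)\,M(dx). \tag{4.14}
$$

*Step 3: light cells.* Put $u=u(s_n)$ and $g=g_u(s_n)$. On $I_n$ write $R_z=R_z(s_n)k_1k_2$, where
$$
k_1=\frac{G_z(0,\cdot)}{G_z(0,s_n)},\qquad k_2=\frac{\psi^-}{\psi^-(s_n)}.
$$
Since $n\ne0$, both functions solve (2.3) on $I_n$.

Let $z\in\Sigma$ with $|z|\ge u/2$, and let $\mathsf E$ denote factors of the form $C\exp(C\sqrt{|z|/u})$. By (2.6), $|k_1'(s_n)|\le\mathsf E/g$ and $|k_2'(s_n)|\le\mathsf EY_u^-(s_n)$. Proposition 4.1(i) gives $um_n\lesssim1/g\lesssim1/\ell_n$. Hence (2.7) and (2.3) yield, throughout $I_n$,
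$$
|k_1|,|k_2|\le\mathsf E,\qquad|k_1'|\le\mathsf E/g,\qquad|k_2'|\le\mathsf E\,[Y_u^-(s_n)+um_n].
$$
We have $d(k_1k_2)'=2k_1'k_2'\,dx+2zk_1k_2\,dM$. It follows that
$$
|(k_1k_2)'(x)-(k_1k_2)'(s_n)|\le\mathsf E\,(\alpha_n+\tau_n)/g .
$$
By (4.12), the constant $(k_1k_2)'(s_n)$ does not contribute to the integral. So (4.13) gives
$$
\Big|\int_{I_n}vR_z'\,dM\Big|\le\mathsf E\,m_n\ell_n(\alpha_n+\tau_n)\,|e^{-\Psi_{s_n}(z)}| .
$$
Now apply Propositions 4.3 and 4.2 at $x=s_n$. Since $um_ng\asymp\tau_n$ and $\alpha_n+\tau_n\lesssim1$, the contribution of the cell is at most
$$
C(\delta+Q_\theta)\,\omega_n(u)\,e^{-cW_u(s_n)} . \tag{4.15}
$$

*Step 4: summation.* Define a measure $\Omega$ on the moving cells to the left of $b$. On a light cell it is an atom of size $\omega_n(u(s_n))\lesssim1$ at $s_n$. On any other moving cell it is $u(x)g_{u(x)}(x)M(dx)$, which has no atoms.

We have $\Omega((x,b))\lesssim1+W_{u(x)}(x)$. Indeed, by (4.7) every rate used in $(x,b)$ is at most $u(x)$, and $\tau_u$ and $\omega_j(u)$ are nondecreasing in $u$. This settles the cell containing $x$ and the light cells. Any other moving cell $I_j$ between $x$ and $b$ has $\Omega$-mass at most $\tau_{u(x)}(I_j)$. If $j\ne0$, then $\beta_j(u(x))>1$, so this mass is $\lesssim\omega_j(u(x))$ by Proposition 4.1(ii). If $j=0$, it is at most $1+\omega_0(u(x))$.

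The sum of all the bounds (4.14) and (4.15) is thus at most
$$
C(\delta+Q_\theta)\int e^{-c\,\Omega((x,b))}\,\Omega(dx)\lesssim\delta+Q_\theta ,
$$
because the atoms of $\Omega$ are bounded. This proves (4.11).

*Step 5: conclusion.* Let $y(\theta)=\sup_b|\Xi_\theta(b)-\Xi_0(b)|$, where $b$ ranges over the admissible thresholds. Two consecutive ones enclose three cells, so $Q_\theta\le3Q_0+2y(\theta)$. By (4.11) and Gronwall's lemma, $y(1)\lesssim\delta+Q_0$. Hence $Q_1\lesssim\delta+Q_0$, and the discrepancy at every real threshold is also $\lesssim\delta+Q_0$.

After the three stages, the discrepancy between $M^N$ and $M^X$ is $\lesssim\delta+Q$, with $Q$ computed for $M^N$. Running the stages backwards gives the same bound with $Q$ computed for $M^X$.

Finally, let $n_0\to\infty$ and combine $e^{-\nu t}\mathcal A_0$ and $\mathcal A_1$ as in (2.1). Both terms are nonnegative, so the largest cell mass of each is at most that of their sum. This bounds the error at half-integers, and monotonicity extends the bound to all thresholds. $\square$

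## 5 Remarks on the goodness of the approximation

Theorem 4.1 gives a criterion for the validity of the approximation. Along any sequence of queues and times for which $\delta\to0$, we have $\Delta(t)\to0$ if and only if $\max_nP_n(t)\to0$. In heavy traffic, therefore, $X(t)$ approximates the queue whenever any law without atoms in $\mathbb R$ does.

We first apply the theorem to the scaling of Di Crescenzo et al. (2012), with coefficients that may vary arbitrarily from state to state.

**Proposition 5.1.** *Let $0<\varepsilon\le1$, $0\le\widehat\lambda_n,\widehat\mu_n\le B$ and $B^{-1}\le\sigma_n^2\le B$, and set*
$$
\lambda_n=\frac{\widehat\lambda_n}\varepsilon+\frac{\sigma_n^2}{2\varepsilon^2},\qquad\mu_n=\frac{\widehat\mu_n}\varepsilon+\frac{\sigma_n^2}{2\varepsilon^2}.
$$
*Then $\Delta(t)\le C_B\,\varepsilon\,(1+t^{-1/2}+\sqrt\nu)$ for all $t>0$, where $C_B$ depends only on $B$.*

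**Proof.** Here $\delta\le2B^2\varepsilon$. The process $\varepsilon\widetilde X(t)$ has a drift $a_1$ with $|a_1|\le B$, and a variance $a_2$ between $B^{-1}$ and $3B$. In the coordinate $y=\int dx/a_2$, its generator is
$$
\tfrac12\partial_y(a_2^{-1}\partial_y)+(a_1/a_2)\partial_y .
$$
This operator is uniformly elliptic, in divergence form, with bounded measurable coefficients. By the Gaussian bound of Aronson (1968), its transition density is at most $C_Bt^{-1/2}$ for $t\le1$. By the Markov property it is at most $C_B$ afterwards.

Since $\eta q\le\nu$, the analogue of (2.1) for $X(t)$ gives
$$
P\{X(t)\in[n-\tfrac12,n+\tfrac12]\}\le C_B\,\varepsilon\,(1+t^{-1/2}+\sqrt\nu).
$$
The claim follows from Theorem 4.1. $\square$

For constant coefficients, the variance of $\varepsilon\widetilde X(t)$ is $\sigma^2+O(\varepsilon)$. Our process is thus a small correction of the Wiener process with jumps used in that paper.

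The term $\delta$ does not appear in the steady state. At finite times, its order cannot be improved for the process $X(t)$.

**Proposition 5.2.** *There is $c>0$ such that, for every $\delta\in(0,1]$ and $\varepsilon>0$, some queue with $\nu=0$ and $\log(\lambda_n/\mu_n)\equiv\delta$ satisfies $\max_nP_n(t)\le\varepsilon$ and $\Delta(t)\ge c\delta$ at some time $t$.*

**Proof.** Take $\lambda_0=1$, $\lambda_n=L$ for $n\ne0$, and $\mu_n=e^{-\delta}\lambda_n$. Then $m_0=1$ and $s_n\to R:=(1-e^{-\delta})^{-1}$ as $n\to+\infty$. Both processes drift to $+\infty$. Let $\Theta^N$ and $\Theta^X$ be the total times that they spend in the cell of the origin. The laws of these times do not depend on $L$.

Each transform $Ee^{-u\Theta}$ equals $\psi^-(0)/\psi^-(R)$, computed with the mass of $I_0$ alone. For the queue this is $1/(1+uR)$. For the diffusion, the density of $M_0$ is bounded below on $[0,\frac12]$, so the transform is at most $Ce^{-c\sqrt u}/R$ for $u\ge1$. For a large absolute value of $u$, the two transforms differ by at least $c/R\gtrsim\delta$. The Kolmogorov distance between $\Theta^N$ and $\Theta^X$ is at least as large as this difference.

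Now fix $t$ and let $L\to\infty$. Outside the cell of the origin, both processes have drift $L/R$ and variance $O(L)$. The time spent outside this cell before the last visit to it tends to $0$. Hence, in law,
$$
\frac RL\,N(t)\to(t-\Theta^N)^+,\qquad\frac RL\,X(t)\to(t-\Theta^X)^+ .
$$
The first limit has a single atom, of size $e^{-t/R}$. It suffices to take $t$ large, and then $L$ large. $\square$

The linear term in (3.1) cannot be dropped. Let $\lambda_n+\mu_n=1$, and let $\log(\lambda_n/\mu_n)$ repeat the pattern $\delta,-\delta/2,-\delta/2$. Then $r_n$ and $m_n$ are periodic, so $\widetilde N(t)/\sqrt t$ has a nondegenerate centred normal limit. The customary diffusion, with drift $\lambda_n-\mu_n$ and variance $\lambda_n+\mu_n$ on the $n$-th interval, has a negative asymptotic speed, because $\tanh(\delta/2)-2\tanh(\delta/4)<0$.

For $\nu=0$, its distance from the queue therefore tends to $1$ as $t\to\infty$. The same happens in the steady state as $\nu\to0$ with $\eta$ fixed. In both cases the largest state probability tends to $0$, and $\delta$ may be as small as we please. So neither theorem holds for the customary diffusion.

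Two limitations remain. The constant in Theorem 4.1, unlike that in Theorem 3.1, comes out of the proof far too large for numerical use. Also, $\delta$ is a supremum over all states, and it is not small for a queue with impatient customers. If $|\log(\lambda_n/\mu_n)|\le\delta$ only for $|n|\le n_1$, one may set the other rates equal to $1$ and couple the original and modified systems. Theorem 4.1 then holds with an additional term. This term is a constant times the sum, over $N$ and $X$, of the probability of being at work at time $t$ and having left $[-n_1,n_1]$ since the latest start.
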